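# Who Should Be Given Incentives Next? A Trichotomy for Off-Policy Evaluation of Event-Driven Finite-State Incentive Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Platforms grant and withdraw coupons in response to what a user has done. Li et al. (KDD 2023) identified five counterfactual strata for a single user-item pair, which suffices to evaluate static policies. An adaptive policy depends on the joint strata of a user across $n$ items, and importance weighting can require exponentially many users. We determine when this cost is avoidable. We keep the five strata and the no-interference assumption, assume known propensities bounded away from zero, and allow arbitrary dependence among a user's strata.

First, we give an estimator whose error does not depend on $n$ for policies that revise their plan a bounded number of times. If the relevant logging probabilities are at least $p\le 1/2$, its error with $m$ users is $m^{-p/(2-2p)}$ up to logarithms, and this exponent is optimal. Second, we classify all finite-state rules that react only to collections and purchases, for logs that also leave each item unshown with probability bounded away from zero. At small fixed accuracy, the number of users needed is bounded, stretched exponential, or exponential in $n$. The bounded case holds exactly when the five strata, acting on the rule's reward-distinguishable states, are simultaneously triangularizable with eigenvalues in $\{0,1\}$.

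## CCS CONCEPTS

• **Information systems** → **Recommender systems**.

## KEYWORDS

Counterfactual strata, Dynamic treatment regime, Off-policy evaluation, Population recovery.

## 1 INTRODUCTION

A coupon is profitable when it causes a purchase, and wasteful when the user would have bought anyway. Li et al. [10] formalize this with the five strata in Table 1. They identify the probability of each stratum and learn a policy that maps features to incentives.

**Table 1: The five strata of [10]. Entries are the responses (collect, buy).**

| Stratum | Without coupon | With coupon | Coupon reward $r$ |
|---|---|---|---|
| Never Buyer (NB) | (0,0) | (0,0) | 0 |
| Never Taker (NT) | (0,1) | (0,1) | 0 |
| Coupon Taker (CT) | (0,0) | (1,0) | 0 |
| Coupon Buyer (CB) | (0,0) | (1,1) | 1 |
| Always Buyer (AB) | (0,1) | (1,1) | $-c$ |

In practice, much of what a platform knows about a user comes from the responses to earlier offers. It may stop sending coupons to someone who keeps collecting them without buying, or reward a purchase with a coupon. Before deploying such a rule, it would like to estimate the rule's reward from existing logs.

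However, the log records responses to the offers that were made, while the new rule would have reacted to different offers. Sequential importance weighting corrects for this at a cost exponential in the number of items [7, 16]. The main ways around this curse of horizon restrict the users, for example through Markov, mixing, or revealing conditions [6, 12, 20].

In this paper, we leave the joint distribution of a user's strata unrestricted and ask which *rules* can be evaluated. Each stratum moves a rule from one internal state to another, so the five strata define five matrices. We show that their algebraic structure decides the sample complexity. As Table 2 illustrates, rules that look alike can fall in different classes.

**Table 2: Users needed at small fixed accuracy, under the assumptions of Theorem 4.2.**

| Rule (a strike is a collection without purchase) | Users needed |
|---|---|
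| Stop coupons after two strikes | $O(1)$ |
| A strike turns coupons off, a purchase turns them on | $O(1)$ |
| Stop after two strikes, but a redemption clears a strike | $\exp(n^{\Theta(1)})$, subexponential |
| A purchase without an offer earns offers until the next purchase | $\exp(\Theta(n))$ |

Our contributions are as follows.

- We propose a counterfactual replay estimator, **CF-Replay**. For policies with boundedly many revisions, and for event-driven rules that we call habituating, its error is independent of $n$. The same holds for the regret of the policy it selects from a finite class (Theorem 3.1, Corollary 3.2, Proposition 4.1).
- We show that its exponent in the number of users is optimal, with a transition at logging probability $1/2$ (Theorem 3.3).
- We prove a trichotomy for all event-driven finite-state rules, when the log may leave items unshown (Theorem 4.2). At small fixed accuracy, every such rule needs either $O(1)$ users or at least $\exp(n^{1/3-o(1)})$.

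## 2 PRELIMINARIES AND DISCUSSIONS

### 2.1 Problem Setup

Let $\Sigma=\{\mathrm{NB},\mathrm{NT},\mathrm{CT},\mathrm{CB},\mathrm{AB}\}$. Each of $m$ independent users meets items $1,\dots,n$ in order. A user has a *profile* $S=(S_1,\dots,S_n)\in\Sigma^n$, drawn from a common unknown distribution that is **arbitrary**.

As in [10], there is no interference between user-item pairs. The response $O_i=(C_i,Y_i)$ is determined by $S_i$ and the treatment of item $i$ through Table 1. In particular, earlier coupons do not change later strata.

The logged treatment is $T_i\in\{0,1,\varnothing\}$, meaning shown without a coupon, shown with a coupon, or not shown. An unshown item has response $(0,0)$. Given $S$ and the user's earlier log, $T_i=t$ with probability $e_i(t)$, a known function of that earlier log. Throughout,
$$e_i(0)\ge\eta,\qquad e_i(1)\ge\eta$$
for a constant $\eta>0$. Only the lower bounds in Theorem 4.2 require $e_i(\varnothing)>0$.

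### 2.2 Adaptive Incentive Policies

A *policy* $\pi$ has a finite set of states and an initial state $s_0$. At item $i$ in state $s$, it takes action $a_i(s)\in\{0,1\}$, sees the response $o$, and moves to $\delta_i(s,o)$. Every deterministic history-dependent policy has this form.

Fix $r:\Sigma\to[-1,1]$ with $r(\mathrm{NB})=0$, which covers the coupon and cash rewards of [10]. If $s_0,s_1,\dots$ are the states visited on the profile $S$, the reward of $\pi$ is
$$R(\pi)=\mathbb E\Big[\frac1n\sum_{i=1}^n a_i(s_{i-1})\,r(S_i)\Big].$$

Since actions may depend on $i$, a state is a complete plan for the remaining items. We call $\pi$ a **$G$-revision policy** if its states have levels in $\{0,\dots,G\}$ and every change of state raises the level. Static policies have $G=0$.

A **rule** is a policy whose $a$ and $\delta$ do not depend on $i$ or $n$, and whose states are all reachable. A rule is **event-driven** if $\delta(s,(0,0))=s$, so that ignored items do not move it.

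We identify a map on states with its $0/1$ transition matrix, and compose maps from left to right.

## 3 PROPOSED METHODS

### 3.1 Limitations of Importance Weighting

Consider the *one-strike rule*, which offers coupons until the user first collects one without buying. Suppose the log releases coupons independently with probability $p$. For a user who never strikes, the importance weight at item $i$ vanishes unless all of the first $i$ coupons were released. Its second moment is $p^{-i}$.

The marginal strata probabilities do not suffice either. The reward at item $i$ depends on whether *the same user* was a Coupon Taker earlier.

### 3.2 Counterfactual Identification Methods

Let $W_i^{tcy}=\mathbb I\{(T_i,C_i,Y_i)=(t,c,y)\}/e_i(t)$. The identification formulas of [10] give the scores
$$\phi_i^{\rm CT}=W_i^{110},\quad \phi_i^{\rm NT}=W_i^{101},\quad \phi_i^{\rm AB}=W_i^{001}-W_i^{101},\quad \phi_i^{\rm CB}=W_i^{111}-\phi_i^{\rm AB}.$$
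Given $S$ and the earlier log, $\phi_i^x$ has mean $\mathbb I\{S_i=x\}$, and $|\phi_i^x|\le1/\eta$. By iterated expectation, products of scores over distinct items are unbiased too. Hence the whole law of the profile is identified.

Put $\hat r_i=\sum_{x\ne\rm NB}r(x)\phi_i^x$, so that $|\hat r_i|\le B:=3/\eta$. For a policy $\pi$, define two kinds of maps on states.

- The *stratum map* $M_i(x)$ is the move made at item $i$ when $S_i=x$.
- The *logged map* $E_i$ sends $s$ to $\delta_i(s,O_i)$ if $a_i(s)=T_i$, and fixes $s$ otherwise.

For $\lambda\in\mathbb C$, let
$$A_i(\lambda)=I+\lambda\,(M_i(S_i)-I),\qquad \hat A_i(\lambda)=I+\frac{\lambda}{e_i(T_i)}(E_i-I).$$
Checking row by row, $\hat A_i(\lambda)$ has mean $A_i(\lambda)$ given $S$ and the earlier log. Write $\mathbf 1_{s_0}$ for the indicator row vector of $s_0$, and view $a_i$ as a column vector. Define
$$\hat F(\lambda)=\frac1n\sum_{i=1}^n\hat r_i\,\mathbf 1_{s_0}\hat A_1(\lambda)\cdots\hat A_{i-1}(\lambda)\,a_i. \tag{1}$$
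Define $F(\lambda)$ in the same way from $r(S_i)$ and $A_i(\lambda)$. Then
$$\mathbb E[\hat F(\lambda)\mid S]=F(\lambda),\qquad \mathbb E F(1)=R(\pi).$$

For $\lambda\in[0,1]$, $F(\lambda)$ is the reward of an inattentive copy of $\pi$ that notices each response with probability $\lambda$. A sufficiently inattentive policy can be replayed on the log, because a missing response can be treated as an unnoticed one. Our method extrapolates from such policies to $\lambda=1$.

### 3.3 Counterfactual Estimation Methods

Let $\Pi$ be a finite class of policies. Let $p>0$ satisfy $e_i(t)\ge p$ whenever some policy in $\Pi$ can change state at item $i$ after taking action $t$. One can always take $p=\eta$. For the one-strike rule, only the release probability matters.

Write $\hat F(\lambda)=\sum_k\hat F_k\lambda^k$. With $d$ states, these coefficients take $O(n^2d)$ arithmetic operations per user. For a confidence level $1-\alpha$, set
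$$\Delta=B\sqrt{\frac{2\log(2|\Pi|/\alpha)}{m}}.$$
If $p\le1/2$, put $\theta=p/(1-p)$ and $L=2\theta\log(1/\Delta)$. The **CF-Replay** estimate $\hat R(\pi)$ is then the average over users of
$$\sum_k\hat F_k\;\mathbb P\big(\mathrm{Poisson}(L)>k+G\big). \tag{2}$$
If $p>1/2$, it is the average of $\hat F(1)$. The Poisson weights in (2) are borrowed from the smoothed Good–Toulmin estimator [14].

**Theorem 3.1 (Tail Bound of CF-Replay).** *Let $\Pi$ be a finite class of $G$-revision policies, and suppose $\Delta<1$. For every $n$ and every distribution of profiles, with probability at least $1-\alpha$,*
$$\max_{\pi\in\Pi}|\hat R(\pi)-R(\pi)|\le\mathcal E:=\begin{cases}(2p-1)^{-G}\,\Delta,&p>1/2,\\[2pt] \displaystyle\min_{0<h\le1/4}3\,h^{-G-1}\Delta^{\theta(1-2h)},&p\le1/2.\end{cases}$$

For $p\le 1/2$, the choice $h=1/(4+\log(1/\Delta))$ gives the rate $m^{-\theta/2}(\log m)^{G+1}$. The choice $h=1/4$ shows that
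$$O\big(\eta^{-2}(12\cdot4^G/\varepsilon)^{4/\theta}\log(2|\Pi|/\alpha)\big)$$
users suffice for accuracy $\varepsilon$. Thus the number of revisions replaces the number of items in the exponent.

**Corollary 3.2 (Policy Reward Lower Bound).** *Let $\hat\pi$ maximize $\hat R$ over $\Pi$. On the event of Theorem 3.1,*
$$R(\hat\pi)\ge\hat R(\hat\pi)-\mathcal E\ \ge\ \max_{\pi\in\Pi}R(\pi)-2\mathcal E .$$

The proof bounds the bias and range of (2) separately for each user, so policies and propensities may also depend on observed features. Replacing $\hat r_i$ by $1$ estimates a policy's coupon budget with the same guarantee.

**Theorem 3.3 (Optimality of the Exponent).** *Take the rewards of Table 1 and independent logging with $e_i(1)=p\le1/2$ and $e_i(0)=1-p$. There is $c_p>0$ such that the following holds for every $m$ and all sufficiently large even $n$. For any estimator of the reward of the one-strike rule, some distribution of profiles makes its error at least*
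$$c_p\,m^{-\theta/2}/\log(2m)$$
*with probability at least $1/3$. The same bound holds for the regret of choosing between this rule and a suitable static policy.*

## 4 CLASSIFICATION OF FINITE-STATE RULES

A rule may change state arbitrarily often, so it need not have boundedly many revisions. Its stratum maps do not depend on $i$, and each word over $\Sigma$ acts as a map on its $d$ states. Put $\omega=d!$, so that $u^\omega$ is idempotent for every word $u$. We call the rule

- **aperiodic** if $u^{\omega+1}=u^\omega$ as maps, for every word $u$;
- **habituating** if $u^\omega w\,u^\omega=u^\omega$ as maps, whenever all letters of $w$ occur in $u$.

A habituating rule is aperiodic, as the choice $w=u$ shows. Informally, once a user has settled into a routine, one more episode made of the same behaviors has no lasting effect on such a rule. In semigroup theory this condition defines the variety **DA** [19].

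**Proposition 4.1 (Habituating Rules).** *A rule is habituating if and only if its five stratum matrices are simultaneously triangularizable over $\mathbb C$ with diagonal entries in $\{0,1\}$. Theorem 3.1 and Corollary 3.2 hold, with $G=(4d)^4$, for finite classes of event-driven habituating rules with at most $d$ states.*

The first sentence is known [2], and we include a short proof. The second uses the particular form of the five strata.

To obtain a necessary condition, we must discard memory that does not affect the average reward. Let $\Gamma(s,v)$ be the total reward collected on the word $v$ from state $s$. Write $s\sim s'$ if
$$\sup_v|\Gamma(s,v)-\Gamma(s',v)|<\infty.$$
Equivalent states remain equivalent after any stratum.

Choose one representative of each class, with $s_0$ representing its own class. The **reduced rule** has the classes as its states. In each class it acts as the representative does, and moves to the class of the representative's next state. On every profile, it tracks the class of the original rule's state. It is event-driven if the original rule is.

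Let $m^*(n,\varepsilon)$ be the least $m$ for which some estimator is within $\varepsilon$ of $R(\pi)$ with probability at least $3/4$, for every distribution of profiles.

**Theorem 4.2 (Trichotomy).** *Let $\pi$ be a rule whose reduced rule is event-driven. Suppose that $e_i(0),e_i(1),e_i(\varnothing)\ge\eta$. There is $\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$, the following hold as $n\to\infty$.*

1. *If the reduced rule is habituating, then $m^*(n,\varepsilon)=O(1)$.*
2. *If it is aperiodic but not habituating, then*
$$\exp\big(\Omega((n/\log n)^{1/3})\big)\le m^*(n,\varepsilon)\le\exp\big(\sqrt n\,(\log n)^{O(1)}\big).$$
3. *If it is not aperiodic, then $m^*(n,\varepsilon)=\exp(\Theta(n))$.*

*The constants depend only on $\pi,r,\eta,\varepsilon$. The upper bounds do not need the condition on $e_i(\varnothing)$.*

The lower bounds apply to every estimator and to every logging policy with this overlap, including adaptive ones. Any rule run on $n$ items can be written as an $n$-revision policy. Case 3 therefore shows that exponential dependence on $G$ in Theorem 3.1 is unavoidable.

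## 5 CASE STUDIES

We verify Table 2 for the rewards in Table 1 with $0<c\le 1$. Both defining identities pass from a rule to its reduced rule.

**Two strikes.** The rule counts strikes and stops for good at the second. Only CT moves it, and the matrix of CT is triangular with diagonal $(0,0,1)$. Case 1 applies, as does Theorem 3.1 with $G=2$.

**On and off.** CT sends both states to "off", AB and NT send both to "on", and CB and NB act as the identity. Every letter is constant or the identity, so the rule is habituating. It can switch $\Omega(n)$ times, yet it is evaluated at a polynomial rate independent of $n$.

**Two strikes with forgiveness.** The states are $0<1<\text{stopped}$, and a redemption sends $1$ to $0$. All strata preserve this order, so the rule is aperiodic. Take $u=\mathrm{CT}\,\mathrm{CB}$ and $w=\mathrm{CT}$. From state $0$, the word $u^\omega$ leads to $0$, while $u^\omega wu^\omega$ leads to "stopped". A long run of CB shows that these states are inequivalent, so case 2 applies.

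**Earned coupons.** AB and NT both exchange the two states. On $(\mathrm{AB}\,\mathrm{NT})^k$, the total reward is $-ck$ from one state and $0$ from the other. The states are inequivalent, so case 3 applies.

## 6 RELATED WORK

**Counterfactual Strata.** Our strata and single-item scores are those of Li et al. [10]. Koch and Imai [8] characterize the support restrictions that identify a joint distribution of potential outcomes. In our setting identification is immediate, and the question is how many users are needed.

**Off-Policy Evaluation.** Sequential weighting and its doubly robust version apply to general policies [7, 16], but their variance can grow exponentially with the horizon. Better dependence has been obtained from observed Markov states [12], mixing [6], revealing and coverage conditions [20], or a bounded number of latent contexts [9]. The replay method of [11] assumes independent and identically distributed rounds. Hindsight learning [18] allows general exogenous inputs but observes them. Our profiles are exogenous, arbitrarily dependent, and only partly observed.

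**Population Recovery.** Evaluating the one-strike rule is essentially lossy population recovery [5, 13]. The exponent $\theta$ and the transition at $1/2$ were found for that problem by Polyanskiy, Suresh and Wu [15]; see also De, O'Donnell and Servedio [4]. Theorem 3.3 adapts the lower bound of [15]. Theorem 3.1 shows that the same exponent is attained for all bounded-revision policies under adaptive logging. Our lower bound in case 2 uses the complex-analytic approach that [4, 15] developed for noisy recovery.

**Algebraic Automata Theory.** The structure and representations of **DA** are classical [2, 19], and the two-sided scan in Lemma A.2 is a standard way to factor words for this variety. Aaronson, Grier and Schaeffer [1] proved a trichotomy for the quantum query complexity of regular languages. It is the model for our classification and supplies the main ingredient of our upper bound in case 2. Our first boundary differs from theirs: detecting a single strike needs $\Theta(\sqrt n)$ quantum queries, but the one-strike rule needs only $O(1)$ users.

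## 7 CONCLUSION

Under the five-strata model without interference, a broad class of adaptive incentive policies can be evaluated and selected from a number of users that does not depend on the number of items. For event-driven finite-state rules and logs with unshown items, Theorem 4.2 determines exactly when evaluation is possible at such a cost.

Several questions remain open. We do not determine the exponent in case 2 within $[1/3,1/2]$. In case 1, our bound is polynomial in $1/\varepsilon$ when the rule itself is event-driven and habituating, but is exponential in $1/\varepsilon$ in general. We do not classify rules whose reduced rule reacts to inactivity, or logs in which every item is shown.

## A PROOF

### A.1 Proof of Theorem 3.1 and Corollary 3.2

Call a sequence of maps $N_1,\dots,N_k$ **$G$-sparse** if the function
$$J\subseteq\{1,\dots,k\}\ \longmapsto\ s_0\prod_{i\in J}N_i$$
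is computed by a decision tree that asks questions "is $i\in J$?" and receives at most $G$ positive answers on every path. The product is in increasing order, and we may assume that no question is repeated. Subsequences of a $G$-sparse sequence are $G$-sparse.

**Lemma A.1.** *Let $N_1,\dots,N_k$ be $G$-sparse. Let $K\ge1$, and let $z_i\in\mathbb C$ satisfy $|z_i|\le K(1-|1-z_i|)$ whenever $N_i\ne I$. Then*
$$\Big\|\mathbf 1_{s_0}\prod_i\big(I+z_i(N_i-I)\big)\Big\|_1\le K^G.$$

*Proof.* Delete the identity maps. Expand the product as a sum over $J$, with weights $\prod_{i\in J}z_i\prod_{i\notin J}(1-z_i)$, and group the sets $J$ by the leaf they reach. Each unqueried index contributes $z_i+(1-z_i)=1$, so the weight of a leaf is the product of the weights along its path.

By induction on the tree, a subtree with at most $g$ positive answers per path has total absolute leaf weight at most $K^g$. This is clear for a leaf. At an internal node $g\ge1$, and
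$$|1-z_i|K^g+|z_i|K^{g-1}\le K^g.\qquad\square$$

*Proof of Theorem 3.1.* For a $G$-revision policy, both $(M_i(S_i))_i$ and $(E_i)_i$ are $G$-sparse. To see this, scan from the left and query an index only if its map would change the current state. Each positive answer raises the level. **This sparsity is the only property of the policy used below.**

If $p>1/2$, apply Lemma A.1 with $z_i=1/e_i(T_i)$ and $K=1/(2p-1)$. It gives $|\hat F(1)|\le B(2p-1)^{-G}$. Hoeffding's inequality and a union bound finish this case.

Now let $p\le1/2$. For $q>0$, $\operatorname{Re}\zeta>1/(2q)$ and $z=1/(q\zeta)$,
$$\frac{|z|}{1-|1-z|}=\frac{|q\zeta|+|q\zeta-1|}{2q\operatorname{Re}\zeta-1}\le\frac{|\zeta|}{\operatorname{Re}\zeta-1/(2q)}.$$
Apply Lemma A.1 with $q=1$ for $F$ and with $q=e_i(T_i)\ge p$ for $\hat F$. On the half-planes where the bracketed terms are positive,
$$\frac{|F(1/\zeta)|}{|\zeta|^G}\le\Big(\operatorname{Re}\zeta-\frac12\Big)^{-G},\qquad \frac{|\hat F(1/\zeta)|}{|\zeta|^G}\le B\Big(\operatorname{Re}\zeta-\frac1{2p}\Big)^{-G}. \tag{3}$$

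For a polynomial $P$ and $x>0$ with $x\neq1$, define
$$\mathcal I_x(P)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=x}\frac{P(1/\zeta)\exp(L(\zeta-1))}{\zeta^{G+1}(\zeta-1)}\,d\zeta .$$
Take $P(\lambda)=\lambda^k$ and close the contour to the left. The residue at $1$ is $1$, and the residue at $0$ is $-\mathbb P(\mathrm{Poisson}(L)\le k+G)$. Hence (2) equals $\mathcal I_b(\hat F)$ for every $b>1$. Moreover, for every $0<a<1$,
$$\mathbb E[\mathcal I_b(\hat F)\mid S]-F(1)=\mathcal I_a(F).$$

By Cauchy–Schwarz,
$$\frac1{2\pi}\int_{\operatorname{Re}\zeta=x}\frac{|d\zeta|}{|\zeta||\zeta-1|}\le\frac1{2\sqrt{x|x-1|}}.$$
Fix $h\in(0,1/4]$ and take $a=\frac12+h$ and $b=\frac1{2p}+h$. Together with (3), this yields
$$|\mathcal I_a(F)|\le2h^{-G}\exp\big(-L(\tfrac12-h)\big),\qquad |\mathcal I_b(\hat F)|\le Bh^{-G-1}\exp\big(L(\tfrac1{2p}-1+h)\big).$$
By the choice of $L$, the bias is at most $2h^{-G}\Delta^{\theta(1-2h)}$. By Hoeffding's inequality, with probability at least $1-\alpha$ the sampling error is at most
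$$h^{-G-1}\exp\big(L(\tfrac1{2p}-1+h)\big)\,\Delta=h^{-G-1}\Delta^{\theta(1-2h)}$$
for all $\pi\in\Pi$. Adding the two bounds at the minimizing $h$, which is deterministic, proves the theorem. Corollary 3.2 follows because $\hat R(\hat\pi)\ge\hat R(\pi)\ge R(\pi)-\mathcal E$ for every $\pi\in\Pi$. $\square$

### A.2 Proof of Theorem 3.3

Let $q=1-p$, $L\ge2$, $h=1/L$ and $\rho=1-h$. Put $\mu_k=h\rho^k$ for $k\ge0$, and define
$$H(z)=\sum_k\nu_kz^k=\frac h3(1-z)\exp\Big(\frac L2-\frac L{1-\rho z}\Big).$$
On $|z|<1/\rho$ we have $\operatorname{Re}\frac1{1-\rho z}>\frac12$, so $|H|\le h$. Cauchy's estimate gives $|\nu_k|\le\mu_k$. Since $H(1)=0$, both $\mu$ and $\mu+\nu$ are probability distributions.

Draw $K$ from one of these two distributions. Place $\min(K,n/2)$ letters CT uniformly among the first $n/2$ items, and fill the rest of that half with NB. Let the second half consist of CB. The one-strike rule has reward $\mathbb P(K=0)/2$, so the two rewards differ by $\nu_0/2$, where $\nu_0=\frac h3\exp(-L/2)$.

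Given the treatments, the number of logged strikes is sufficient for distinguishing the two populations. As $n\to\infty$, its conditional law converges in total variation, in probability, to that of $\mathrm{Binomial}(K,p)$. Call the two limiting laws $\mu'$ and $\mu'+\nu'$.

Put $p'=p+hq$ and $\rho'=\rho p/p'$. Then $\mu'_k=(h/p')\rho'^k$, and $\nu'$ has generating function $H(q+pz)$. If $|z|<1/\rho'$, the point $w=\rho(q+pz)$ satisfies $|w-(1-p')|<p'$. Hence $|w|<1$ and $\operatorname{Re}\frac1{1-w}>\frac1{2p'}$. Cauchy's estimate now gives
$$|\nu'_k|\le\mu'_k\exp\Big(\frac L2-\frac L{2p'}\Big).$$
Using $1/p-1/p'\le hq/p^2$, we obtain
$$\chi^2(\mu'+\nu',\mu')\le\exp(L-L/p')\le\exp(q/p^2-L/\theta).$$

Take $L=\theta\log(C_pm)$, with $C_p$ so large that $L\ge2$ and $m\chi^2\le1/100$. By Pinsker's inequality, the two laws of the $m$ logs are within total variation $1/3$ for large $n$. Any estimator therefore errs by at least $\nu_0/4$ with probability at least $1/3$ under one of them. The quantity $\nu_0$ has the claimed order.

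For regret, take a static policy that offers coupons on a fixed number of second-half items, so that its reward is within $1/n$ of the midpoint of the two rewards. The better policy differs between the two populations, and a wrong choice costs at least $\nu_0/5$ for large $n$. $\square$

### A.3 Proof of Proposition 4.1

Call a family of maps *triangular* if, in some common basis, their matrices are upper triangular with diagonal entries in $\{0,1\}$.

**Lemma A.2.** *Let $\Lambda$ be a triangular family of $k$ maps on $d$ states.*

*(a) If the word $u$ contains every letter of $\Lambda$, then $u^\omega wu^\omega=u^\omega$ for every word $w$ over $\Lambda$.*

*(b) Every sequence of maps from $\Lambda\cup\{I\}$ is $(4d)^k$-sparse.*

*Proof.* Call a word *full* if it contains every letter of $\Lambda$. All full words have the same diagonal.

(a) Let $f=u^\omega$ and $Z=fwf-f$. Then $Z$ is strictly upper triangular, and $fZ=Zf=Z$. For $j\ge1$,
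$$(fwf)^j=f+\sum_{l=1}^{d}\binom jlZ^l.$$
The right side is a polynomial in $j$, and the left side takes finitely many values. The polynomial is therefore constant. Comparing its values at $0$ and $1$ gives $Z=0$.

(b) Let $v=b_1\cdots b_d$ be a product of $d$ full words. Each $b_j-f$ is strictly upper triangular, so $\prod_j(b_j-f)=0$. Expanding shows that $v$ is a linear combination of products of the form $w_1fw_2$. The same holds for any other product $v'$ of $d$ full words. By (a), $v(w-I)v'=0$, that is,
$$v\,w\,v'=v\,v'\quad\text{for every word $w$ over }\Lambda. \tag{4}$$

We now compute the entire map $\prod_{i\in J}N_i$ by induction on $k$, ignoring identity maps. Scan from the left, querying an index only if its letter has not yet been found in the current block. Close the block when all $k$ letters have been found. After closing $d$ blocks, do the same from the right on the remaining indices.

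If a scan runs out of indices, at most $2d$ blocks cover the sequence. Otherwise (4) allows us to discard the middle.

Each block costs at most $k$ positive answers. Apart from its closing index, each block is known to select no occurrence of some letter. Its product can therefore be computed recursively with $k-1$ letters. The number of positive answers satisfies $G_0=0$ and $G_k\le2d(k+G_{k-1})$, which gives $G_k\le(4d)^k$. $\square$

*Proof of Proposition 4.1.* Applying Lemma A.2(a) to the letters of $u$ shows that a triangular rule is habituating.

Conversely, suppose the rule is habituating. Let $V$ be an irreducible composition factor of the action on $\mathbb C^d$. By Burnside's theorem, the words span $\operatorname{End}(V)$. Choose a word $u$, possibly empty, that is not nilpotent on $V$ and whose set of letters $\Lambda$ is maximal. Put $f=u^\omega$, which is nonzero on $V$.

Words whose letter sets strictly contain $\Lambda$ are nilpotent on $V$. They span a two-sided ideal on which the trace vanishes. Since $\operatorname{End}(V)$ is simple, this ideal is zero. Thus, on $V$, $fwf=f$ if $w$ is a word over $\Lambda$, and $fwf=0$ otherwise.

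For a letter $x$, let $\chi=\mathbb I\{x\in\Lambda\}$. Then $fw(x-\chi I)w'f=0$ on $V$ for all words $w,w'$. Since the words span $\operatorname{End}(V)$ and $f\ne0$, we get $x=\chi I$ on $V$. So every composition factor is one-dimensional, with each letter acting as $0$ or $1$. This proves triangularity.

Now let the rule also be event-driven. Then NB acts as the identity, so sequences of stratum maps are $(4d)^4$-sparse by Lemma A.2(b).

A logged map is either $I$ or one of four maps $E^{tcy}$, indexed by $(t,c,y)\in\{110,111,001,101\}$. Table 1 gives
$$E^{110}=M(\mathrm{CT}),\qquad E^{111}=M(\mathrm{CB}),$$
$$E^{001}=I+M(\mathrm{AB})-E^{111},\qquad E^{101}=I+M(\mathrm{NT})-E^{001}.$$
All four are upper triangular in the same basis. The diagonal of $E^{001}$ lies in $\{0,1,2\}$. A stochastic matrix has no eigenvalue $2$, so it lies in $\{0,1\}$. The same argument then applies to $E^{101}$.

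Hence sequences of logged maps are also $(4d)^4$-sparse, and the proof in A.1 applies. $\square$

### A.4 Proof of Theorem 4.2: Upper Bounds

**Lemma A.3.** *If $s\sim s'$, then $|\Gamma(s,v)-\Gamma(s',v)|\le d^2$ for every word $v$. There is $\kappa\in(0,1]$ such that, if $s\not\sim s'$, then for every $N$ some word of length $N$ makes this difference at least $\kappa N-O(1)$.*

*Proof.* Form the graph on pairs of states with one outgoing edge for each stratum $x$, of weight $(a(s)-a(s'))r(x)\in[-1,1]$. If every cycle reachable from $(s,s')$ has weight zero, deleting cycles bounds the weight of any walk by $d^2$. Otherwise, repeating a cycle of nonzero weight gives linear growth. $\square$

In case 3, the unbiased estimate $\hat F(1)$ is bounded by $B(2/\eta)^n$. Hoeffding's inequality shows that $\exp(O(n))$ users suffice.

For cases 1 and 2, cut the items into windows of length $\ell=\lceil4d^2/\varepsilon\rceil$, the last possibly shorter. In computing the reward of each window, replace its starting state by the representative of that state's class. The first window is unaffected. By Lemma A.3, the average reward changes by at most $d^2/\ell\le\varepsilon/4$.

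For each window and class $\bar s$, apply the sum in (1) to that window, with $\lambda=1$ and the original rule started at the representative of $\bar s$. This gives an estimate $\hat\Gamma(\bar s)$ of the window's total reward. It is unbiased given $S$ and the earlier log. Its absolute value is at most $B'=B(2/\eta)^\ell$ times the window length.

**Case 1.** Using the matrices $\hat A_i$ of the reduced rule, put
$$\hat F(\lambda)=\frac1n\sum_{\text{windows}}\mathbf 1_{s_0}\hat A_1(\lambda)\cdots\hat A_i(\lambda)\,\hat\Gamma,$$
where $i$ is the last item before the window. Let $F(\lambda)$ be its mean given $S$. Then $|\mathbb EF(1)-R(\pi)|\le\varepsilon/4$.

By the sparsity established in A.3, the bounds (3) hold with $p=\eta$, $G=(4d)^4$, and $B'$ in place of $B$. The argument of A.1 gives accuracy $\varepsilon$ with a number of users independent of $n$.

**Case 2.** We use three published facts.

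- A language recognized by a finite aperiodic monoid is star-free [17].
- Membership of a word of length $n$ in a fixed star-free language can be decided with bounded error using $\sqrt n(\log n)^{O(1)}$ quantum queries [1].
- The acceptance probability of a $Q$-query quantum algorithm is a polynomial of degree at most $2Q$ in the input indicators [3].

Apply them to the words that lead the reduced rule to $\bar s$, and amplify by repetition. For each $i\le n$, we obtain a polynomial $P_{i,\bar s}:\Sigma^i\to[0,1]$ of degree $D\le\sqrt n(\log n)^{O(1)}$. It is within $\varepsilon/(4d)$ of the indicator that the class after item $i$ is $\bar s$.

Expand $P_{i,\bar s}$ in products of indicators $\mathbb I\{S_j=x\}$ with $x\ne\mathrm{NB}$ and distinct indices $j$. By Möbius inversion, a coefficient of degree $k$ is at most $2^k$ in absolute value. Substituting $\phi_j^x$ for each indicator gives an unbiased estimate $\hat P_{i,\bar s}$ with
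$$|\hat P_{i,\bar s}|\le\sum_{k\le D}(8n/\eta)^k\le(9n/\eta)^D.$$
The statistic $\frac1n\sum_{\text{windows}}\sum_{\bar s}\hat P_{i,\bar s}\,\hat\Gamma(\bar s)$ has bias at most $\varepsilon/2$ and absolute value at most $dB'(9n/\eta)^D$. Hoeffding's inequality completes the proof. $\square$

### A.5 Proof of Theorem 4.2: Lower Bounds

All maps below act on the reduced rule, in which NB is the identity. We begin with two reductions.

**Erasures.** Suppose each $S_i$ is erased independently with probability $\eta$ and revealed otherwise. The log can be simulated from this output. At an erased item, set $T_i=\varnothing$. At any other item, draw $T_i=t$ with probability $(e_i(t)-\eta\,\mathbb I\{t=\varnothing\})/(1-\eta)$ and compute the response. It therefore suffices to prove lower bounds for erased profiles.

**Prefixes.** Suppose we construct two distributions on prefixes of a common length at most $\kappa n/100$, with three properties:

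- every prefix leads to one of two distinct classes $\bar s,\bar s'$;
- the two probabilities of reaching $\bar s$ differ by at least $1/16$;
- the erased prefixes are within total variation $\tau$.

Append the word from Lemma A.3 that separates the representatives of $\bar s$ and $\bar s'$. For large $n$, the two rewards differ by at least
$$\frac{0.99\,\kappa}{16}-\frac{2\kappa}{100}-O(1/n)>\frac{\kappa}{30}.$$
Put $\varepsilon_0=\kappa/60$. An estimator with accuracy $\varepsilon_0$ distinguishes the two populations with probability at least $3/4$, which forces $m\ge1/(2\tau)$.

**Case 3.** Some word $u$ moves a class $\bar s$ around a cycle of length $k\ge2$. Start with a fixed word that leads to $\bar s$. Follow it by $N=\Theta(n)$ blocks, each equal to $u$ or to $\mathrm{NB}^{|u|}$. For $j\in\{0,1\}$, population $j$ chooses the blocks uniformly, conditioned on the number of copies of $u$ being $j$ modulo $k$. The two populations lead to $\bar s$ and $\bar s u\neq\bar s$.

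Reveal the type of each block unless it is completely erased, which happens with probability $\gamma=\eta^{|u|}$. This only adds information. Let $P_0,P_1$ be the output laws of a neutral block and of a copy of $u$. Before conditioning, the law of the output restricted to the event "count $\equiv j$" is
$$\frac1k\sum_{\xi^k=1}\xi^{-j}\Big(\frac{P_0+\xi P_1}2\Big)^{\otimes N}.$$
For $\xi\ne1$, the measure in parentheses has $\ell_1$ norm $1-\gamma+\gamma|1+\xi|/2<1$. Both conditional laws are therefore within $\exp(-\Omega(N))$ of $((P_0+P_1)/2)^{\otimes N}$. Thus $\tau=\exp(-\Omega(n))$.

**Case 2.** The construction has four steps.

*Step 1: a letter whose absence matters.* Choose $u,w$ that violate habituation, and put $f=u^\omega$. The word $w$ is a subsequence of $u^{\omega|w|}$, and the latter acts as $f$. Deleting letters one at a time from $u^{\omega|w|}$ until $w$ remains, we find words $y,y'$ and a letter $x$ with
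$$f\,y\,x\,y'f=f,\qquad g:=f\,y\,y'f\ne f.$$
We have $g^\omega\ne f$. Otherwise aperiodicity would give $g=gf=g^{\omega+1}=g^\omega=f$. Choose a class $\bar s_1$ such that $\bar s:=\bar s_1f$ and $\bar s':=\bar s_1g^\omega$ differ.

After a fixed word leading to $\bar s_1$, place $k$ blocks of the form
$$u^\omega\,y\,[\,b\text{ slots}\,]\,y'\,u^\omega,\qquad b=\lceil8\eta^{-1}\log k\rceil .$$
We can take $k=\Theta(n/\log n)$. In a *good* block, one uniformly random slot contains $x$ and the others contain NB. In a *bad* block, all slots contain NB.

We will draw a number $D$ of bad blocks and place them uniformly. The prefix leads to $\bar s$ if $D=0$, and to $\bar s'$ if $D$ is a positive multiple of $\omega$.

*Step 2: a simpler channel.* Consider the outcomes in which at least $\eta b/2$ slots are erased and all visible slots contain NB. Under a bad block they have total probability $1-\sigma$, where $\sigma\le\exp(-\eta b/8)\le1/k$ by Chernoff's bound. Each such outcome is at least $\eta/2$ times as likely under a good block as under a bad one.

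Let $Q$ be the law of an erased bad block conditioned on these outcomes, and put $\gamma=\eta/4$. The law of an erased good block dominates $\gamma Q$. The erased blocks can therefore be simulated from the following channel, by drawing from $Q$ on the output "?":

- a bad block outputs "bad" with probability $\sigma$, and "?" otherwise;
- a good block outputs "?" with probability $\gamma$, and "good" otherwise.

By symmetry, the numbers of outputs "bad" and "?" are sufficient. Given $D$, their generating function is
$$\big(\sigma z_1+(1-\sigma)z_2\big)^D\,(1-\gamma+\gamma z_2)^{k-D}. \tag{5}$$

*Step 3: two laws for $D$.* Let $\ell=k^{1/3}\ge2$ and $\rho=1-1/\ell$. Define
$$H(z)=\sum_j\nu_jz^j=(1-z)(1-\rho z)^2\exp\Big(1-\frac1{1-\rho z}\Big).$$
Then $\nu_0=1$ and $\sum_j\nu_j=0$. On $|z|<1/\rho$, the exponential has modulus at most $\sqrt{\mathrm e}$. We need three estimates.

1. Cauchy's estimate gives $|\nu_j|\le20\rho^j$.
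2. On the unit circle, $|H'|\le(4+8+2)\sqrt{\mathrm e}$. By Cauchy–Schwarz and Parseval,
$$\sum_j|\nu_j|\le1+\frac{\pi}{\sqrt6}\cdot14\sqrt{\mathrm e}<32.$$
3. If $|z-1|\le1/(2\ell)$, then $1-\rho z$ lies in the disk with diameter $[1/(2\ell),3/(2\ell)]$. Hence $\operatorname{Re}\frac1{1-\rho z}\ge2\ell/3$, and $|H(z)|\le\exp(1-2\ell/3)$.

The positive and negative parts of $\nu$ have a common mass $Z\in[1,16]$. Restrict each to $j\le J=\lfloor k/(2\omega)\rfloor$, normalize it, and set $D=\omega j$. The first law has $\mathbb P(D=0)\ge1/16$, and the second has $\mathbb P(D=0)=0$. By estimate 1, their difference is $(\nu_j/Z)_{j\le J}$ up to an $\ell_1$ error of $\exp(-\Omega(\ell^2))$.

*Step 4: indistinguishability.* Let $\Phi(z_1,z_2)$ be the sum over $j\le J$ of $\nu_j$ times (5) at $D=\omega j$. We bound $\Phi$ for $|z_1|=1$ and $z_2=\exp(\mathrm i\psi)$ with $|\psi|\le\pi$.

If $|\psi|>1/(16\omega\ell)$, then
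$$|1-\gamma+\gamma z_2|^2=1-2\gamma(1-\gamma)(1-\cos\psi)\le\exp(-\Omega(\ell^{-2})).$$
The first factor in (5) has modulus at most one, and $k-D\ge k/2$. Estimate 2 gives $|\Phi|\le32\exp(-\Omega(k/\ell^2))=\exp(-\Omega(\ell))$.

If $|\psi|\le1/(16\omega\ell)$, put
$$z=\frac{\sigma z_1+(1-\sigma)z_2}{1-\gamma+\gamma z_2},\qquad\text{so that}\qquad\Phi=(1-\gamma+\gamma z_2)^k\sum_{j\le J}\nu_jz^{\omega j}.$$
For large $k$,
$$|z-1|\le\frac{2\sigma+|\psi|}{1-|\psi|}\le\frac1{4\omega\ell},$$
and hence $|z^\omega-1|\le1/(2\ell)$. Estimates 1 and 3 give
$$|\Phi|\le|H(z^\omega)|+\sum_{j>J}20\Big(1-\frac1{2\ell}\Big)^j=\exp(-\Omega(\ell)).$$

The polynomial $\Phi$ has at most $(k+1)^2$ coefficients. By Parseval and Cauchy–Schwarz, their $\ell_1$ norm is at most $(k+1)\exp(-\Omega(\ell))$. Therefore
$$\tau\le\exp(-\Omega(k^{1/3}))=\exp\big(-\Omega((n/\log n)^{1/3})\big),$$
and the prefix reduction completes the proof. $\square$
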